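# THE MAPS GENERATED BY ALTERNATING OPTIMIZATION IN MINIMAX PROBLEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasai's interior penalty method treats each penalized minimax problem by maximizing in one variable and minimizing in the other, in turn. We determine which maps one such sweep can produce.

A continuous self-map $T$ of a compact convex set in $\mathbb R^n$ is the sweep of a continuous convex-concave function with unique best replies if and only if $\dot x=Tx-x$ has a strict convex Lyapunov function. The least number of maximizing variables that suffices for all such maps is $1$ for $n=1$ and $n+1$ for $n\ge2$.

For prescribed smooth constraints, a prescribed penalty parameter and at least $n+1$ maximizing variables, we also characterize the sweeps of smooth strongly convex-concave objectives, among smooth maps whose derivative at an interior fixed point is nonsingular. In particular, the inner iteration of the method can be chaotic.

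## INTRODUCTION

Sasai [1], continuing [2], solves a constrained convex-concave problem through a sequence of penalized problems. He proves that their saddle points exist and accumulate at solutions. To compute each of them, he proposes to optimize over the two variables alternately. The convergence of this inner iteration is asserted without proof.

It is easy to make the iteration fail. For $f=xu$ with constraints $1\pm x\ge0$, $1\pm u\ge0$ and penalty parameter $r$, one sweep multiplies a small $x$ by about $-1/(16r^2)$. We ask instead for a description of everything that the iteration can do.

When the two players have unrelated objectives, their replies are arbitrary, and chaotic examples go back to Rand [3] and to Dana and Montrucchio [4]. A common convex-concave objective does impose a restriction. Zhu and Rockafellar [5] used one sweep as a descent direction in linear-quadratic problems. Hofbauer and Sorin [6] proved that the duality gap decays under continuous-time best replies; see [7] and [8] for later developments.

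These results say that the zero-sum structure supplies a convex Lyapunov function. We prove a converse, which we have not found in the literature: for the sweep map, this is the only restriction (Theorem 1). Convexity of the Lyapunov function is a real condition beyond stability, as discussed in [9].

We then find the number of variables that the maximizer needs. On an interval, every continuous self-map with exactly one fixed point is the sweep of a function of two real variables (Theorem 2). For $n\ge2$, a maximizer with $n$ variables is not always enough (Theorem 3).

Finally we treat smooth objectives with the barrier and penalty terms prescribed. At a nonsingular interior fixed point, one spectral condition has to be added, and nothing else (Theorem 4).

We use two earlier ideas. The inequalities in Lemma 2 are the interpolation conditions of Krivchenko, Gasnikov and Kovalev [10], for which we need a strict version. The last smoothing step in Theorem 4 follows Ghomi [11].

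## STATEMENT OF PROBLEM

Let $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We are given an objective $f(x,u)$ and finitely many constraint functions, which define

$$X_1=\{g_i\ge0\ \forall i\},\qquad X_1^0=\{g_i>0\ \forall i\},\qquad X_2=\{\tilde g_j=0\ \forall j\}.$$

The sets $U_1,U_1^0,U_2$ are defined in the same way by functions $h_i(u)$ and $\tilde h_j(u)$. For $r>0$ put

$$b_r=\sum_i\frac r{g_i}+\sum_j\frac{\tilde g_j^2}r,\qquad c_r=\sum_i\frac r{h_i}+\sum_j\frac{\tilde h_j^2}r .$$

**Approximation Problem (A)** "Find a saddle point of $P(x,u,r)=f(x,u)+b_r(x)-c_r(u)$ on $X_1^0\times U_1^0$."

One sweep of the procedure in [1] starts from $x$, maximizes $P(x,\cdot,r)$, and then minimizes $P(\cdot,u,r)$ at the point $u$ just found. When these optimizers are unique, we denote the result by $T_rx$.

More generally, a *game* $(X,U,F)$ consists of nonempty compact convex sets $X\subset\mathbb R^n$, $U\subset\mathbb R^m$ and a continuous convex-concave function $F$ on $X\times U$ whose best replies

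$$\beta(x)=\arg\max_U F(x,\cdot),\qquad \alpha(u)=\arg\min_X F(\cdot,u)$$

are unique. They are then continuous. We call $T=\alpha\circ\beta$ the *sweep map* of the game.

**Inverse Problem (I)** "Given a compact convex set $X$ and a continuous map $T:X\to X$, decide whether $T$ is a sweep map, and determine how large $m$ must be."

## THEOREMS

Whenever Prob. (A) is discussed, we assume the conditions of [1].

(c₁): $f$ is continuous and convex-concave on $\mathbb R^n\times\mathbb R^m$.

(c₂): The $g_i$ and $h_i$ are continuous and concave.

(c₃): The $\tilde g_j$ and $\tilde h_j$ are continuous and have convex squares.

(c₄): $X_1$ and $U_1$ are bounded, and $X_1^0\cap X_2$ and $U_1^0\cap U_2$ are nonempty.

*Remark.* Since $f$ is bounded on $X_1\times U_1$, all replies in Prob. (A) lie in fixed sublevel sets of $b_r$ and $c_r$. These are compact convex subsets of $X_1^0$ and $U_1^0$. If the replies are unique, $T_r$ is therefore the sweep map of the game obtained by restricting $P$ to these sets.

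Prob. (I) is answered by the following condition on $T$.

(L): There are a point $x^*\in X$ and a convex $C^1$ function $V$ on $\mathbb R^n$ such that $\nabla V(x)\cdot(Tx-x)<0$ for all $x\in X\setminus\{x^*\}$.

Under (L), Brouwer's theorem shows that $x^*$ is the unique fixed point. It is also the unique minimizer of $V$ on $X$.

We first record the descent estimate behind [5] and [6]. In a game, a fixed point $x^*$ of $T$ gives a saddle point $(x^*,u^*)$ with $u^*=\beta x^*$. Normalize $F(x^*,u^*)=0$ and put $\Phi(x)=F(x,\beta x)=\max_UF(x,\cdot)$. This function is continuous and convex, and

$$\Phi(x)\ge F(x,u^*)>0\quad(x\ne x^*),\qquad F(Tx,\beta x)\le F(x^*,\beta x)\le0. \tag{1}$$

In particular $x^*$ is the only fixed point. For $z,w\in X$ and $z_\varepsilon=z+\varepsilon(w-z)$, convexity gives $\Phi(z_\varepsilon)\le(1-\varepsilon)\Phi(z)+\varepsilon F(w,\beta z_\varepsilon)$. Hence

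$$\Phi'(z;w-z)\le F(w,\beta z)-\Phi(z). \tag{2}$$

From now on the fixed point is placed at $0$.

**LEMMA 1.** Suppose that $T$ is a sweep map or satisfies (L). Then there is a convex $C^\infty$ function $\phi$ on $\mathbb R^n$ which vanishes with all its derivatives at $0$, is positive and has a positive definite Hessian on $X\setminus\{0\}$, and satisfies

$$2\phi(x)+\nabla\phi(x)\cdot(Ty-x)<|x-y|^2\qquad\text{for }x,y\in X,\ (x,y)\ne(0,0). \tag{3}$$

PROOF. Let $K\subset X\setminus\{0\}$ be compact. We first find a convex $C^1$ function $W$, positive on $K$, such that at each $x\in X$

$$W(x)<0\quad\text{or}\quad\nabla W(x)\cdot(Tx-x)<0. \tag{4}$$

Under (L), take $W=V-V(0)-\delta$ with $\delta>0$ small.

For a sweep map, use the Moreau envelope $\Phi_\lambda(x)=\min_{z\in X}\{\Phi(z)+|x-z|^2/2\lambda\}$. It is convex and $C^1$, with gradient $p=(x-z)/\lambda$, where $z$ is the minimizer. As $\lambda\to0$, we have $z\to x$ and $\Phi_\lambda\to\Phi$ uniformly on $X$. The optimality of $z$, (2) and (1) give, uniformly on $X$,

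$$p\cdot(Tx-x)\le p\cdot(Tx-z)\le F(Tx,\beta z)-\Phi(z)\le-\Phi(x)+o(1).$$

Thus $W=\Phi_\lambda-\delta$ works if $0<\delta<\min_K\Phi$ and $\lambda$ is small.

The required properties persist under small $C^1$ perturbations on $X$. After mollifying and adding a small multiple of $|x|^2$, we may assume that $W$ is $C^\infty$ with positive definite Hessian. Note that (4) forces $W(0)<0$.

Let $W_k$ correspond to $K=\{x\in X:|x|\ge1/k\}$. By compactness there is $\delta_k>0$ such that

$$\nabla W_k(x)\cdot(Ty-x)\le-\delta_k\quad\text{if }x,y\in X,\ W_k(x)\ge0,\ |x-y|\le\delta_k.$$

Take $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi''>0$ on $(0,\infty)$. The convex function $\chi_k(t)=e^{3t/\delta_k}\chi(t)$ satisfies $\chi_k'\ge3\chi_k/\delta_k$. Put $\phi_k=\chi_k(W_k)$, and let $E_k(x,y)$ be the left side of (3) for $\phi_k$. Then $E_k(x,y)\le-\phi_k(x)$ whenever $|x-y|\le\delta_k$.

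Choose $a_k>0$ so small that $a_kE_k\le2^{-k-1}\delta_k^2$ on $X\times X$, and that $\phi=\sum a_k\phi_k$ converges locally uniformly with all derivatives. The left side of (3) is then at most $|x-y|^2/2$, and at most $-\phi(x)$ when $y=x$. Every $\phi_k$ vanishes near $0$. At each other point of $X$, some $\phi_k$ is positive and has a positive definite Hessian. ∎

**LEMMA 2.** Let $\Gamma$ be a compact set of data $\gamma=(x_\gamma,u_\gamma,v_\gamma,p_\gamma,q_\gamma)$, consisting of a base point $(x_\gamma,u_\gamma)$, a value and two slopes. Suppose that, for all $\gamma,\delta\in\Gamma$,

$$\Delta(\gamma,\delta):=v_\delta+q_\delta\cdot(u_\gamma-u_\delta)-v_\gamma-p_\gamma\cdot(x_\delta-x_\gamma)\ge0 .$$

Then there is a continuous convex-concave $F$ on $\mathbb R^n\times\mathbb R^m$ such that, for all $x,u,\gamma$,

$$F(x,u_\gamma)\ge v_\gamma+p_\gamma\cdot(x-x_\gamma),\qquad F(x_\gamma,u)\le v_\gamma+q_\gamma\cdot(u-u_\gamma). \tag{5}$$

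If $\Delta>0$ whenever the base points differ, $F$ can be taken strictly convex and strictly concave.

PROOF. For the first assertion put $\omega=0$. For the second, let $D>0$ bound all $|x_\gamma-x_\delta|$, and put

$$d(t)=\min\bigl\{1,\ \inf\{\Delta(\gamma,\delta):|x_\gamma-x_\delta|\ge t\}\bigr\},\qquad \omega(t)=D^{-2}\int_0^ts\,d(s)\,ds .$$

Since $d$ is nondecreasing and positive for $t>0$, the function $\omega(|x|)$ is strictly convex. In both cases $\omega(|x_\gamma-x_\delta|)\le\Delta(\gamma,\delta)$.

Let $M=\max|q_\gamma|$. With $\nu$ ranging over the probability measures on $\Gamma$, define

$$F_1(x,u)=\max_\nu\left\{\int\bigl[v_\gamma+p_\gamma\cdot(x-x_\gamma)+\omega(|x-x_\gamma|)\bigr]d\nu-M\Bigl|u-\int u_\gamma\,d\nu\Bigr|\right\}.$$

The maximum is attained and is continuous in $(x,u)$. It is convex in $x$, strictly so in the second case. It is concave in $u$ because the expression is jointly concave in $(\nu,u)$.

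A point mass gives the first inequality of (5). At $x=x_\delta$ the first integrand is at most $v_\delta+q_\delta\cdot(u_\gamma-u_\delta)$, which gives the second.

Exchanging the players and changing the sign gives a function $F_2$ that satisfies (5) and, in the second case, is strictly concave in $u$. Take $F=(F_1+F_2)/2$. ∎

**LEMMA 3.** Let $T:X\to X$ and $\beta:X\to\mathbb R^m$ be continuous, with $T0=0$. Let $\ell_x$ and $\tilde\ell_y$ be affine functions on $\mathbb R^n$ and $\mathbb R^m$, depending continuously on $x,y\in X$. Suppose that $\phi(x)=\ell_x(x)$ and $\psi(y)=\tilde\ell_y(\beta y)$ vanish at $0$ and are positive elsewhere, and that

$$\ell_y(x)<\phi(x),\qquad\tilde\ell_y(\beta x)<\psi(x)\qquad(x\ne y), \tag{6}$$

$$\ell_x(Ty)+\tilde\ell_y(\beta x)<0\qquad((x,y)\ne(0,0)). \tag{7}$$

Then there is a continuous, strictly convex-concave $F$ on $\mathbb R^n\times\mathbb R^m$ such that, for each $x\in X$, the point $\beta x$ maximizes $F(x,\cdot)$ and $Tx$ minimizes $F(\cdot,\beta x)$.

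PROOF. Apply Lemma 2 to the two families

$$\gamma_x=(x,\beta x,\phi(x),\nabla\ell_x,0),\qquad\delta_y=(Ty,\beta y,-\psi(y),0,-\nabla\tilde\ell_y). \tag{8}$$

The four kinds of pairs give

$$\Delta(\gamma_y,\gamma_x)=\phi(x)-\ell_y(x),\qquad\Delta(\delta_x,\delta_y)=\psi(x)-\tilde\ell_y(\beta x),$$

$$\Delta(\delta_y,\gamma_x)=\phi(x)+\psi(y),\qquad\Delta(\gamma_x,\delta_y)=-\ell_x(Ty)-\tilde\ell_y(\beta x).$$

All are nonnegative, and positive when the base points differ. The zero slopes in (8), together with (5), give the optimality of $\beta x$ and $Tx$. ∎

**THEOREM 1.** Let $X\subset\mathbb R^n$ be compact and convex, and let $T:X\to X$ be continuous. Then $T$ is a sweep map if and only if it satisfies (L). In that case $U$ can be taken to be a ball in $\mathbb R^{n+1}$, and $F$ to be continuous and strictly convex-concave on all of $\mathbb R^n\times\mathbb R^{n+1}$.

PROOF. If $T$ is a sweep map, (3) with $y=x$ gives (L).

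Conversely, assume (L). Take $\phi$ from Lemma 1, and let $\ell_x$ be its tangent affine function at $x$. For $(w,t)\in\mathbb R^n\times\mathbb R$ put

$$\beta x=(x,|x|^2),\qquad\tilde\ell_y(w,t)=\ell_y(w)-(t-2y\cdot w+|y|^2).$$

Then $\tilde\ell_y(\beta x)=\ell_y(x)-|x-y|^2$. Thus $\psi=\phi$, and (6) follows from strict convexity. Since $\ell_y(x)\le\phi(x)$, (7) follows from (3). Apply Lemma 3, and take a ball $U\supset\beta(X)$. ∎

*Remark.* Every such $T$ occurs in Prob. (A), for all $r$ at once. Take $f=F$, no equalities, $g=\min\{1,R-|x|\}$ and $h=\min\{1,R-|u|\}$ with $R$ large. The barriers take their least values on $X$ and $U$, so $T_r=T$ on $X$. Prescribed constraints are treated in Theorem 4.

**COROLLARY 1.** Every continuous self-map without fixed points of a compact subset of $\mathbb R^{n-1}$ is topologically conjugate to the restriction, to an invariant set, of a sweep map on the unit ball of $\mathbb R^n$.

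PROOF. By stereographic projection, regard it as a map $S:K\to K$ with $K$ in the unit sphere. Extend $S$ continuously to a self-map of the ball. The relatively open set $\{x\cdot Sx<|x|^2\}$ contains $K$. Let $\theta$ be a continuous cutoff with values in $[0,1]$, supported in this set and equal to $1$ on $K$. Then $T=\theta S$ satisfies (L) with $V=|x|^2$. ∎

On an interval the extra variable can be removed.

**THEOREM 2.** A continuous self-map of a compact interval is a sweep map if and only if it has exactly one fixed point. In that case $U$ can be taken to be an interval, and $F$ to be continuous and strictly convex-concave on $\mathbb R^2$.

PROOF. Necessity follows from (1). For sufficiency, rescale so that $X\subset[-1,1]$, and extend $T$ to $[-1,1]$ by constants. Then $y(Ty-y)<0$ for $y\ne0$. We construct the objects of Lemma 3 on $[-1,1]$.

*The function $\phi$.* Put

$$d(s)=\min_{|y|\le1}\bigl\{|y-Ty|+\bigl|s-|y|\bigr|\bigr\},\qquad\rho(s)=s+\max_{|y|\le s}|Ty|\quad(0\le s\le1).$$

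The function $d$ is 1-Lipschitz, with $0<d(s)\le s$ for $s>0$ and $d(|y|)\le|y-Ty|$. The function $\rho$ is continuous and increasing, with $\rho(0)=0$ and a 1-Lipschitz inverse. Write $y^\dagger=-\rho(|y|)\operatorname{sgn}y$.

On $(0,\rho(1)]$ let $w(s)=\frac1{15}\min\{d(s),d(\rho^{-1}s)\}$. For positive $\frac12$-Lipschitz functions $w_\pm\le w$, define

$$\phi(\pm s)=\exp\Bigl(-\int_s^{\rho(1)}\frac{dt}{w_\pm(t)}\Bigr),\qquad\phi(0)=0 .$$

The derivative of $\phi(\pm s)/w_\pm(s)$ is $\phi(1-w_\pm')/w_\pm^2>0$ almost everywhere. Also $\phi(\pm s)=O(s^{15})$. Hence $\phi$ is strictly convex and $C^1$, with $\phi'(0)=0$.

We choose $w_\pm$ so that

$$\phi(y^\dagger)\le\phi(y)\quad\text{for arbitrarily small }y\text{ of each sign.} \tag{9}$$

Start from $w_\pm=w$. Take $s_1=1$ and $s_{k+1}>0$ with $\rho(s_{k+1})<s_k/3$. For odd $k$, replace $w_-$ by $\min\{w_-,\ \varepsilon_k+\frac12|s-s_k/2|\}$. Since $w\le s/15$, this changes $w_-$ only in $(s_k/3,s_k)$. As $\varepsilon_k\to0$, the integral of $1/w_-$ over that interval tends to infinity. So we can arrange $\phi(-\rho(s_{k+1}))\le\phi(s_{k+1})$, and later steps affect neither value. For even $k$, exchange the signs. This proves (9).

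*The function $\beta$.* Put $G(y)=2\phi(y)+\phi(y^\dagger)$. Define $\beta$ on each side of $0$ by

$$\beta'/\beta=\phi'/G,\qquad\beta(\pm1)=\pm1 .$$

At a point $y$ satisfying (9), we have $G\le3\phi(y)$ between $0$ and $y$. The integral of $|\phi'|/G$ over that interval is thus at least $1/3$. As $y$ can be arbitrarily small, the integral diverges on both sides of $0$. Therefore $\beta$, with $\beta(0)=0$, is an increasing homeomorphism of $[-1,1]$.

Put $q=G/\beta$, so that $\phi'=q\beta'$ away from $0$. On $(0,1]$ we have $dG\ge2\,d\phi$, whence $d\log\beta\le\frac12\,d\log G$. Thus

$$q(y)/q(t)\ge\bigl(G(y)/G(t)\bigr)^{1/2}\qquad(0<t<y), \tag{10}$$

and likewise on the negative side. With $q(0)=0$, the function $q$ is therefore continuous and strictly increasing. So $\phi\circ\beta^{-1}$ is strictly convex, with tangents

$$\tilde\ell_y(u)=\phi(y)+q(y)(u-\beta y).$$

Let $\ell_x$ be the tangents of $\phi$. Then $\psi=\phi$, and (6) holds.

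*Verification of (7).* For $y=0$ it reads $\ell_x(0)<0$, which is true for $x\ne0$. By symmetry we may now assume $y>0$.

Put $\delta=d(y)/3$, $y_1=y-\delta$ and $y_2=y-2\delta>0$. Then $Ty\le y_2-\delta$, and $d\le5\delta$ on $[y_2,y]$. The definition of $w$ shows that each of the ratios

$$\phi(y)/\phi(y_1),\qquad\phi(y_1)/\phi(y_2),\qquad\phi(y^\dagger)/\phi(y_1^\dagger)$$

is at least $e^3>16$. By (10), $q(y)\ge4q(t)$ for $0<t\le y_1$. There are three cases.

If $x<0$, then $\ell_x(Ty)\le\ell_x(y^\dagger)\le\phi(y^\dagger)$, while $\tilde\ell_y(\beta x)\le\tilde\ell_y(0)=-\phi(y)-\phi(y^\dagger)$.

If $0\le x\le y_2$, then $\ell_x(Ty)\le\ell_x(y_2)\le\phi(y_2)$, while

$$\tilde\ell_y(\beta x)\le\tilde\ell_y(\beta y_2)=\phi(y)-\int_{y_2}^y\frac{q(y)}{q(t)}\,d\phi(t)\le4\phi(y_2)-3\phi(y_1)<-\phi(y_2).$$

If $x\ge y_2$, then $x-Ty\ge d(x)/5$. Indeed, for $x\le y$ we have $x-Ty\ge\delta$, and for $x\ge y$ we have $x-Ty\ge x-y+d(y)\ge d(x)$. Since $\phi'(x)\ge15\phi(x)/d(x)$, we get $\ell_x(Ty)\le-2\phi(x)$, while $\tilde\ell_y(\beta x)\le\phi(x)$.

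In each case (7) holds. Lemma 3 completes the proof, with $U=[-1,1]$. ∎

**COROLLARY 2.** There is a problem with $n=m=1$, two linear inequality constraints on each variable and a continuous strictly convex-concave objective, such that $T_r$ has periodic points of every period for all sufficiently small $r$.

PROOF. The map $Tx=3.9x(1-x)$ sends $X=[0.05,0.98]$ into itself and has one fixed point there. Take $f=F$ from Theorem 2, and describe $X$ and $U$ by their endpoints.

If $r\to0$ and $x_r\to x$, comparison with each fixed interior point shows that every limit of the penalized replies is an unpenalized reply. By uniqueness, $T_rx_r\to Tx$.

The orbit of $a=0.15$ under $T$ continues approximately $0.497,\ 0.975,\ 0.095$. Hence $T_r^3a<a<T_ra<T_r^2a$ for small $r$. For a continuous interval map, these inequalities imply points of every period by the theorem of Li and Yorke [12]. ∎

In every higher dimension the extra variable is needed.

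**THEOREM 3.** For each $n\ge2$ there is a sweep map on the unit ball $X\subset\mathbb R^n$ which is not the sweep map of any game with $m\le n$.

PROOF. Write $B(s)$ for the closed ball of radius $s$, and put $R_k=32^{-k}$.

*The map.* The group $SO(n)$ is compact, connected and transitive on the sphere. So there is a smooth path $Q:[0,\frac12\log2]\to SO(n)$, starting at $I$ and with zero velocity at both ends, such that

$$\max_t\,Q(t)e\cdot e'\ge\tfrac12\qquad\text{for all unit vectors }e,e'.$$

Put $Tx=A(|x|)x$ and $T0=0$, where $A=-I$ for $s\ge R_{k_0}$. For each $k\ge k_0$ prescribe

- $A(R_ke^{-2t})=-I+Q'(t)Q(t)^{-1}$ for $0\le t\le\frac12\log2$;
- $A(s)=\frac12\operatorname{diag}(1,1,-1,\dots,-1)$ for $R_k/8\le s\le R_k/4$;
- $A(s)=-(ks)^{-1}I$ at $s=R_k/16$.

Fill the gaps in $[R_{k+1},R_k]$ continuously. For this, use the matrices $-tI$ with $\frac12\le t\le16/(kR_k)$, and the matrices $-\frac12O$ with $O$ a rotation in the first two coordinates.

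Every $A(s)$ is invertible and satisfies $x\cdot A(s)x<|x|^2$ for $x\ne0$. For $R_{k+1}\le|x|\le R_k$ we have $|Tx|\le CR_k+16/k$, with $C$ independent of $k$. So for large $k_0$, $T$ is a continuous self-map of $X$ which vanishes only at $0$. It satisfies (L) with $V=|x|^2$, and is a sweep map by Theorem 1.

Suppose that $T$ is the sweep map of a game with $U\subset\mathbb R^n$. Normalize $u^*=0$ and $F(0,0)=0$. We shall show that $\beta$ cannot be continuous at $0$. All indices below are large.

*The growth of $\Phi$.* By (1) and (2), $e^t\Phi(x(t))$ is nonincreasing along solutions of $\dot x=Tx-x$ in the interior of $X$. If $|x|=R_k$, then $e^{-2t}Q(t)x$ is such a solution, and the convex hull of its path contains $B(R_k/4)$. Hence

$$\Phi\le\Phi(x)\ \text{ on }B(R_k/4)\qquad(|x|=R_k). \tag{11}$$

The solution $\frac14R_ke^{-t/2}e_1$ gives $\Phi(R_ke_1/8)\le\frac14\Phi(R_ke_1/4)$. Since $\Phi(se_1)/s$ is nondecreasing, the positive numbers $\mu_k=\Phi(R_ke_1)/R_k$ satisfy

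$$\mu_{k+1}\le\mu_k/2. \tag{12}$$

For interior $x$, choose a subgradient $p_x$ of $F(\cdot,\beta x)$ at $x$. Then

$$\Phi(z)\ge F(z,\beta x)\ge\Phi(x)+p_x\cdot(z-x)\qquad(z\in X). \tag{13}$$

By (11), $\Phi\le32R_{k-1}\mu_{k-2}$ on $B(8R_{k-1})$. So $|p_x|\le5\mu_{k-2}$ for $x\in B(R_{k-1})$, and

$$F(z,\beta x)\ge-10\mu_{k-2}\qquad(z\in X,\ x\in B(R_{k-1})). \tag{14}$$

*A strategy that wins against a whole sphere.* Fix a $\frac18$-net $a_1,\dots,a_N$ of the unit sphere. Put $j=\lfloor k/2\rfloor$, $x_i=R_ja_i$ and $p_i=p_{x_i}$. From (11) and (13),

$$p_i\cdot a_i\ge|p_i|/4,\qquad|p_i|\ge\Phi(x_i)/R_j\ge\mu_{j+1}/32 .$$

Since $Tx_i=-x_i$, every $z\in X$ satisfies

$$F(z,\beta x_i)\ge F(Tx_i,\beta x_i)\ge-2R_j|p_i|.$$

If $|z|=1/k$, some $i$ has $|a_i-kz|\le\frac18$. For that $i$, (13) gives the better bound $F(z,\beta x_i)\ge|p_i|\bigl(\frac1{8k}-R_j\bigr)$.

Let $\bar u$ be the average of the $\beta x_i$ with weights proportional to $1/|p_i|$. By concavity,

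$$F(z,\bar u)\ge\frac{1/(8k)-2NR_j}{\sum_i1/|p_i|}\ge\frac{\mu_{j+1}}{512Nk}\qquad(|z|=1/k). \tag{15}$$

Put $\varepsilon_k=5120Nk\,\mu_{k-2}/\mu_{j+1}$. By (12), $\sum\varepsilon_k<\infty$. Consider the convex set

$$Z=\{u\in U:F(z,u)\ge0\text{ whenever }|z|=1/k\}.$$

It contains $0$. By (14) and (15), it also contains $(1-\varepsilon_k)\beta(B(R_{k-1}))+\varepsilon_k\bar u$.

*The degree argument.* Let $\Omega$ be the open ball of radius $R_k/16$. For $y\in\partial\Omega$ we have $|Ty|=1/k$ and, by uniqueness of the reply, $F(Ty,\beta y)<F(0,\beta y)\le0$. Thus $Z$ does not meet $\beta(\partial\Omega)$.

Extend $\alpha$ to $\mathbb R^n$ by composing it with the projection onto $U$. Since $T$ does not vanish on $\partial\Omega$, Leray's product formula [13, Theorem 5.1] gives

$$\deg(T,\Omega,0)=\sum_D\deg(\beta,\Omega,D)\deg(\alpha,D,0),$$

where $D$ runs over the bounded components of $\mathbb R^n\setminus\beta(\partial\Omega)$. The left side is $\pm1$, because $T$ agrees with an invertible linear map on $\partial\Omega$.

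Some term is therefore nonzero. Its component $D$ lies in $\beta(\Omega)$ and contains a zero of $\alpha$. As $T$ vanishes only at $0$, that zero is $\beta0=0$. Since $Z$ is connected and contains $0$, we obtain $Z\subset D\subset\beta(B(R_k))$. Consequently

$$\operatorname{diam}\beta(B(R_k))\ge(1-\varepsilon_k)\operatorname{diam}\beta(B(R_{k-1})).$$

These diameters are positive, since $T$ is not constant on any of the balls. As $\sum\varepsilon_k<\infty$, they do not tend to $0$. This contradicts the continuity of $\beta$. ∎

We now return to Prob. (A) with given constraints. A smooth function is *strongly convex-concave* if $f_{xx}\succeq\kappa I$ and $f_{uu}\preceq-\kappa I$ everywhere, for some $\kappa>0$.

**THEOREM 4.** Fix $r>0$, $m\ge n+1$, and $C^\infty$ constraint functions satisfying (c₂), (c₃) and (c₄). Let $X\subset X_1^0$ be compact and convex. Let $T$ be $C^\infty$ near $X$, with $T(X)\subset X$ and a fixed point $x^*\in\operatorname{int}X$ at which $DT$ is nonsingular.

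Then $T=T_r$ on $X$ for some $C^\infty$ strongly convex-concave objective $f$ if and only if $T$ satisfies (L) and $DT(x^*)$ is diagonalizable with negative real eigenvalues.

PROOF. *Necessity.* Restrict $P$ to $X\times U$, where $U\subset U_1^0$ is compact, convex and contains all replies. Theorem 1 gives (L). Implicit differentiation at the saddle point gives

$$DT(x^*)=-P_{xx}^{-1}P_{xu}(-P_{uu})^{-1}P_{ux},$$

which is similar to a symmetric negative semidefinite matrix.

*Sufficiency.* Choose affine coordinates with $x^*=0$ and $DT(0)=-\Lambda$, where $\Lambda$ is diagonal and positive. We first work with $u=(w,t)\in\mathbb R^{n+1}$ and $\beta x=(x,|x|^2)$.

*The data.* Let $\phi_1$ be the function of Lemma 1. Put

$$\phi_0(x)=\tfrac12x\cdot(I+\Lambda)x,\qquad\psi_0(y)=\tfrac12y\cdot(\Lambda+\Lambda^2)y,$$

$$\phi=\phi_1+\eta\phi_0,\qquad\psi=\phi_1+\eta\psi_0 .$$

With $\ell_x$ the tangents of $\phi$, write

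$$H(x,y)=\ell_x(Ty)+\psi(y)+\nabla\psi(y)\cdot(x-y)=H_1+\eta H_0 .$$

By (3), $H_1<|x-y|^2$ away from the origin. Moreover $H_1$ vanishes to infinite order at the origin. Direct calculation gives

$$H_0=-\phi_0(x)-\psi_0(y)+O(|x||y|^2),$$

which is negative in a punctured neighborhood of the origin. By compactness we can fix $\eta>0$ so that $H<|x-y|^2$ on $X\times X$ away from the origin.

For this $\eta$, the function $H$ is negative in a punctured neighborhood of the origin, and $H(x,0)=\ell_x(0)<0$ for $x\ne0$. Hence $H(x,y)<0$ whenever $y$ is small and $(x,y)\ne(0,0)$. So there is a smooth function $M(y)\in[0,1]$, vanishing near $0$, with $H<M(y)|x-y|^2$ away from the origin. Then

$$\tilde\ell_y(w,t)=\psi(y)+\nabla\psi(y)\cdot(w-y)-M(y)(t-2y\cdot w+|y|^2)$$

satisfies the hypotheses of Lemma 3.

Let $\Sigma$ be the set of base points of the data (8). It consists of two sheets which meet only at the origin, where the two sets of data agree.

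*A smooth function near $\Sigma$.* We find a smooth $F_0$ near $\Sigma$ whose values and gradients on $\Sigma$ are those in (8), and which has $(F_0)_{xx}\succ0$ and $(F_0)_{uu}\prec0$ on $\Sigma$. It is enough to do this locally. Indeed, if functions with the same value and gradient at a point are joined by a partition of unity, the resulting Hessian at that point is a convex combination of theirs.

Put $\sigma=t-|w|^2$. Near a nonzero point of the first sheet, use $\phi(x)-\kappa|u-\beta x|^2$ with $\kappa>0$ small.

Near a nonzero point of the second sheet, use

$$-\bigl[\psi(w)-M(w)\sigma+C\sigma^2\bigr]+\kappa|x-Tw|^2 .$$

On $\sigma=0$ the bracket has gradient $\nabla\tilde\ell_w$. Its Hessian there is the quadratic form

$$\psi''(dw,dw)+2M|dw|^2-2(\nabla M\cdot dw)\,d\sigma+2C\,d\sigma^2 .$$

This is positive definite for large $C$, and we then take $\kappa>0$ small.

Near the origin, $\xi=x-w$ and $\zeta=x-Tw$ are coordinates on $(x,w)$-space, because $I+\Lambda$ is invertible. Comparing quadratic terms gives

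$$\phi(x)+\psi(w)=\tfrac\eta2\,\xi\cdot\Lambda\xi+\tfrac\eta2|\zeta|^2+E,$$

where $E$ vanishes to third order. By Taylor's formula, $E$ is a combination of cubic monomials in $(\xi,\zeta)$ with smooth coefficients. Each monomial contains two factors from $\xi$ or two from $\zeta$. Split $E=E_1+E_2$ accordingly, and use

$$\phi(x)-\tfrac\eta2\,\xi\cdot\Lambda\xi-E_1-\sigma^2\;=\;-\psi(w)+\tfrac\eta2|\zeta|^2+E_2-\sigma^2 .$$

The left expression has the required data on the first sheet. The right one has them on the second sheet, since $M=0$ near $0$. At the origin the two Hessian blocks are $\eta I$ and $-\operatorname{diag}(\eta\Lambda,2)$. This completes the construction of $F_0$.

*Extension to the whole space.* For points $z=(x,u)$ and $z'=(x',u')$ near $\Sigma$, compute $\Delta(z,z')$ from the values and gradients of $F_0$.

If $z$ and $z'$ are close, insert the value $F_0(x',u)$. The signs of the Hessian blocks then show that $\Delta$ is at least a positive constant times $|z-z'|^2$. For distinct points of $\Sigma$ we have $\Delta>0$, by the proof of Lemma 3. Compactness therefore gives a compact neighborhood $\mathcal N$ of $\Sigma$ and $\kappa>0$ such that

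$$\Delta(z,z')\ge\kappa|z-z'|^2\qquad(z,z'\in\mathcal N).$$

Thus the values and gradients of $F_0-\kappa(|x|^2-|u|^2)$ on $\mathcal N$ satisfy the first hypothesis of Lemma 2. This function consequently extends from $\mathcal N$ to a continuous convex-concave function $G$ on the whole space.

Let $G_\varepsilon$ be a mollification of $G$. Let $\theta$ be a smooth cutoff, supported in $\operatorname{int}\mathcal N$ and equal to $1$ near $\Sigma$. The function $G_\varepsilon$ is convex-concave, and $\theta(G-G_\varepsilon)\to0$ in $C^2$. For small $\varepsilon$,

$$F=G_\varepsilon+\theta(G-G_\varepsilon)+\kappa(|x|^2-|u|^2)$$

is therefore smooth, strongly convex-concave, and equal to $F_0$ near $\Sigma$.

*The penalty terms.* If $m>n+1$, subtract the squares of the additional coordinates from $F$. After an invertible affine change of $u$, we may assume $\beta(X)\subset U_1^0$.

Choose compactly supported smooth functions $\hat b$ and $\hat c$ that agree with $b_r$ near $X$ and with $c_r$ near $\beta(X)$. For large $C$, the objective

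$$f=CF-\hat b+\hat c$$

is strongly convex-concave. The corresponding $P$ is strictly convex-concave on $X_1^0\times U_1^0$ and equals $CF$ near $\Sigma$. Hence $\nabla_uP(x,\beta x,r)=0$ and $\nabla_xP(Tx,\beta x,r)=0$ for every $x\in X$. This means that $T_r=T$ on $X$. ∎

*Remark.* The map $3.9x(1-x)$ on $[0.05,0.98]$ has derivative $-1.9$ at its fixed point. With the constraints $0\le x\le1$ and $m=2$, it is therefore exactly the inner iteration of a smooth strongly convex-concave problem, for any prescribed $r$. The contraction $x/2$ on $[-1,1]$ is a sweep map by Theorem 2, but by Theorem 4 it never arises in this smooth way.

## CONCLUSION

We have solved Prob. (I) for continuous maps and unique replies. The sweep maps are exactly the maps satisfying (L). The least number of maximizing variables that suffices for all of them is $1$ on an interval and $n+1$ in dimension $n\ge2$ (Theorems 1–3).

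For smooth maps with a nonsingular interior fixed point and $m\ge n+1$, given smooth barrier and penalty terms impose no restriction of their own (Theorem 4).

The theorems of [1] on the saddle points of Prob. (A) are unaffected. The alternating procedure for finding them, however, can be chaotic for every small $r$ (Corollary 2). The known remedy is to move only part of the way from $x$ to $Tx$, as in [5]. Theorem 1 shows that the descent property behind this remedy is all that convex-concavity implies about $T$.

The map of Theorem 3 is not Lipschitz at its fixed point. We have not determined whether $m=n$ suffices in Theorem 4, nor have we treated smooth maps with a singular derivative at the fixed point.
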